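\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotex}{{\frac{d}{dt}}}

\begin{document}

\title{Random excitation and the global convergence of the Extended Kalman Filter on tame Lipschitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Extended Kalman Filter is studied as an observer for a nonlinear
system with a known additive input and exact measurements. The system
is assumed to have bounded first and second derivatives, to be tame
(definable in an o-minimal structure, as tanh networks are), and to be
approximately controllable in arbitrarily short time. We prove that for
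almost every white noise input, of any intensity, if the state has
finite mean power then every filter whose Riccati matrix stays bounded
converges exponentially. The tuning, the initial error and the size of
the nonlinearity are arbitrary. Both boundedness conditions hold
automatically for dissipative, uniformly detectable systems. When the
nonlinearity enters through the input channels, we also bound from below
the growth of the basin of attraction with the input intensity. The
excitation cannot be omitted: in dimension at least two, every fully
measured and actuated non-affine system with invertible Jacobian gives
the filter a false equilibrium for some tuning and some constant input.
\end{abstract}

\section{Introduction}

For a detectable linear system, the Kalman-Bucy filter \cite{kalman-bucy}
converges from every initial guess and for every choice of positive
definite tuning matrices $Q$ and $R$. The Extended Kalman Filter (EKF)
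applies the same equations to a nonlinear system, linearized at the
current estimate, and it loses this guarantee. It can settle on a wrong
trajectory even when the whole state is measured without noise.

The classical convergence theorems start from a bound on the solution
$P$ of the Riccati equation, and then add one of three restrictions. The
initial error is small \cite{baras,song-grizzle,reif,krener}, or the
nonlinearity is weak \cite[Corollary 1]{bs}, or the tuning is of a
special kind, typically high gain \cite{deza}. Bonnabel and Slotine
\cite{bs} used contraction theory \cite{lohmiller,jouffroy} to show that
the first two restrictions serve one purpose. They make the mismatch
$A(z)-A(\hat x)$ small, where $A$ is the Jacobian of the model, $\hat x$
is the estimate and $z$ is a possible state. These authors also stress
that the user can monitor the bound on $P$ without knowing the state. It
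is thus natural to ask when this bound is enough to give global
convergence.

In this paper we obtain convergence from the motion of the plant. The
mismatch $A(\hat x-\xi)-A(\hat x)$ is the difference between a bounded
function and one of its translates. However large it is pointwise, its
average is small when $\hat x$ is spread over a region much larger than
the error $\xi$. A known additive input moves the state and the estimate
together, so it can produce this average while the error and the Riccati
matrix hardly change. The contraction inequality of \cite{bs} then holds
on average. A second mechanism keeps the error from escaping to infinity
in the meantime. A tame Lipschitz map satisfies Euler's identity
$f(z)=A(z)z$ asymptotically, so the linearization used by the EKF is
accurate for very large errors as well as for small ones.

The paper makes three contributions, all for models with bounded first
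and second derivatives. The main one, Theorem \ref{main:thm}, concerns
tame systems that are approximately controllable in arbitrarily short
time. Along almost every randomly excited trajectory of finite power,
every EKF with bounded $P$ converges exponentially and forgets both its
initial estimate and its initial covariance. For dissipative and
uniformly detectable systems of this kind, no hypothesis on the
trajectory or on the filter remains (Corollary \ref{apriori:cor}). To our
knowledge, no earlier convergence theorem for a comparable class of
systems is free of all three restrictions above. When the input is weak,
the proof waits for a rare excursion and gives no useful bound on the
waiting time. Our second result, Theorem \ref{intensity:thm}, is
quantitative. For nonlinearities entering through the input channels, it
gives an intensity above which an error of given size contracts
immediately in mean square. Third, Theorem \ref{rigid:thm} shows that
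convergence for all tunings and all \emph{constant} inputs characterizes
affine systems, among fully measured and actuated systems of dimension
at least two with invertible Jacobian.

Section \ref{general:sec} proves the main result. Section
\ref{intensity:sec} relates the basin of attraction to the input
intensity, Section \ref{rigid:sec} treats constant inputs, and Section
\ref{links:sec} discusses earlier work.

\section{General convergence results}\label{general:sec}

We study the system
\begin{equation}\label{plant:eq}
\dotex x=f(x)+Bu,\qquad y_m=h(x),
\end{equation}
with state $x\in\RR^n$, measured output $y_m\in\RR^p$, known input
$u\in\RR^m$ and constant matrix $B$. Throughout the paper $f$ and $h$ are
smooth, and their Jacobians $A$ and $C$ are bounded by $L$ and
$\kappa$-Lipschitz on $\RR^n$. Neither constant is assumed small. The EKF
is
\begin{align}
\dotex\hat x&=f(\hat x)+Bu-K\nu,\qquad K=PC(\hat x)^TR^{-1},\quad \nu=h(\hat x)-y_m,\label{ekf1:eq}\\
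\dotex P&=A(\hat x)P+PA(\hat x)^T+Q-PC(\hat x)^TR^{-1}C(\hat x)P,\label{ekf2:eq}
\end{align}
where $Q,R,P(0)$ are positive definite. We read \eqref{plant:eq} and
\eqref{ekf1:eq} in integrated form, with $U(t)=\int_0^tu$. They then have
unique global solutions for every continuous $U$ with $U(0)=0$, for
instance a Brownian path. The error $\xi=\hat x-x$ is always continuously
differentiable. A solution of \eqref{ekf1:eq}-\eqref{ekf2:eq}, together
with its matrices $Q,R$, will be called a \emph{run}.

\paragraph*{Assumption 1} The run satisfies $\sup_{t\geq0}\norm{P(t)}<\infty$.

\vspace{.3cm}

The matrix $\Lambda=P^{-1}$ obeys
\begin{equation}\label{info:eq}
\dot\Lambda=-\Lambda A(\hat x)-A(\hat x)^T\Lambda-\Lambda Q\Lambda+C(\hat x)^TR^{-1}C(\hat x).
\end{equation}
Hence
$\dotex\tr\Lambda\leq 2L\tr\Lambda-\lambda_{\min}(Q)(\tr\Lambda)^2/n+nL^2\norm{R^{-1}}$,
and $\Lambda$ is bounded. Under Assumption 1 there is therefore an integer
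$M$ such that all eigenvalues of $Q$, $R$ and $P(t)$, $t\geq0$, lie in
$[1/M,M]$. We then speak of an \emph{$M$-run}, and we set
$\gamma=1/(4M^2)$. The letter $c$ denotes constants that may change from
line to line. Unless otherwise stated they depend only on the system and
on $M$.

We measure the error in the metric of \cite{bs}, letting
$V=\xi^T\Lambda\xi$, so that $\norm\xi^2/M\leq V\leq M\norm\xi^2$. The
Jacobian mismatch enters through
\[
\rho_f(z,\xi)=f(z)-f(z-\xi)-A(z)\xi=\int_0^1\bigl[A(z-\theta\xi)-A(z)\bigr]\xi\,d\theta
\]
and through $\rho_h$, defined likewise from $h$ and $C$. Both are bounded
in norm by $\min(2L\norm\xi,\kappa\norm\xi^2/2)$. They are $2L$-Lipschitz
in $\xi$ and $2\kappa\norm\xi$-Lipschitz in $z$. Evaluating them at
$(\hat x,\xi)$, we have $\dot\xi=A(\hat x)\xi+\rho_f-K\nu$ and
$\nu=C(\hat x)\xi+\rho_h$. Using \eqref{info:eq} and completing the
square, as is done in differential form in \cite{bs}, we get
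\[
\dot V=-\xi^T\Lambda Q\Lambda\xi+2\xi^T\Lambda\rho_f+\rho_h^TR^{-1}\rho_h-\nu^TR^{-1}\nu .
\]
Every $M$-run thus satisfies
\begin{equation}\label{basic:eq}
\dot V\leq-4\gamma V+2\xi^T\Lambda\rho_f(\hat x,\xi)+M\norm{\rho_h(\hat x,\xi)}^2 .
\end{equation}
The usual local result follows.

\begin{lem}\label{local:lem}
There is $v_*=v_*(M,\kappa)>0$ such that an $M$-run with $V(t_0)\leq v_*$
satisfies $V(t)\leq e^{-2\gamma(t-t_0)}V(t_0)$ for all $t\geq t_0$,
whatever the input.
\end{lem}

\paragraph{Proof} The last two terms of \eqref{basic:eq} add up to at most
$M\kappa\norm\xi^3+M\kappa^2\norm\xi^4/4$, which is at most $2\gamma V$
when $V$ is small.

\subsection{Large errors}

\paragraph*{Assumption 2} The maps $f$ and $h$ are \emph{tame}, that is,
definable in an o-minimal structure on the real field.

\vspace{.3cm}

This covers maps given by finite formulas in arithmetic operations,
roots, $\exp$, $\log$ and $\arctan$, and hence neural networks with tanh,
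logistic or softplus units. It excludes endless oscillations such as
those of $\sin$. We use the following standard facts \cite{dries-miller}.
Sets and maps defined by first-order formulas from definable ones,
including derivatives, are definable. The members of a definable family
of subsets of $\RR$ are unions of a bounded number of points and
intervals. A definable family of nonempty sets has a definable selection.
A definable real function of one variable is $C^1$ and monotone for large
arguments.

\begin{lem}\label{tame:lem}
Let $g$ be a smooth tame map on $\RR^n$ with bounded Jacobian $G$. Then
\begin{enumerate}
\item[(i)] $\norm{g(z)-G(z)z}=o(\norm z)$ as $\norm z\to\infty$;
\item[(ii)] there is $\chi<\infty$ such that
$\int_\RR\norm{\partial_iG(z)}\,dz_i\leq\chi$ for every $i$ and all values
of the other coordinates of $z$.
\end{enumerate}
\end{lem}

\paragraph{Proof} If (i) fails, then for some $\varepsilon>0$ the definable
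set $\{z:\norm{g(z)-G(z)z}>\varepsilon\norm z\}$ is unbounded. It then
contains a definable $C^1$ curve $\zeta(s)$ with $\norm{\zeta(s)}=s$,
defined for all large $s$. Now let $\phi$ be a definable $C^1$ real
function with $\phi(s)=O(s)$. Its derivative has a limit in
$[-\infty,\infty]$, and by l'H\^opital's rule $\phi(s)/s$ has the same
limit, which is therefore finite. Thus $\phi'(s)-\phi(s)/s\to0$. Applying
this to the components of $\zeta$ and of $g\circ\zeta$ gives
\[
\frac{g(\zeta)-G(\zeta)\zeta}{s}=\Bigl[\frac{g(\zeta)}s-(g\circ\zeta)'\Bigr]+G(\zeta)\Bigl[\zeta'-\frac\zeta s\Bigr]\longrightarrow0,
\]
a contradiction. For (ii), each line parallel to the $i$-th axis splits
into a bounded number of intervals on which a given entry of
$\partial_iG$ has constant sign. On each of them the integral of its
absolute value is at most $2\sup\norm G$.

\vspace{.3cm}

From now on $\chi$ denotes the constant in (ii) for $g=h$. Property (i)
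yields a global bound, which we state with disturbances because it is of
independent interest.

\begin{thm}\label{bound:thm}
Let Assumption 2 hold, and let the data be produced by
$\dot x=f(x)+Bu+w$, $y_m=h(x)+v$, where $w,v$ are locally bounded and
unknown to the filter. Then every $M$-run satisfies
\begin{equation}\label{bound:eq}
\dot V\leq-2\gamma V+c\bigl(1+\norm x^2+\norm w^2+\norm v^2\bigr),
\end{equation}
where $c$ depends only on $f,h,M$.
\end{thm}

\paragraph{Proof} Inequality \eqref{basic:eq} holds with $\rho_f-w$ and
$\rho_h-v$ in place of $\rho_f$ and $\rho_h$. We have
\[
\rho_f(\hat x,\xi)=\bigl[f(\hat x)-A(\hat x)\hat x\bigr]-\bigl[f(x)-A(\hat x)x\bigr],
\]
and similarly for $h$. By Lemma \ref{tame:lem}(i), for each
$\varepsilon>0$ there is $c_\varepsilon$ such that
$\norm{\rho_f}+\norm{\rho_h}\leq\varepsilon\norm\xi+c_\varepsilon(1+\norm x)$.
Taking $\varepsilon$ small in terms of $M$ and using Young's inequality
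gives \eqref{bound:eq}.

\begin{rem}\label{noise:rem}
Suppose $w$ and $v$ are white noises of arbitrary constant intensities,
and that the run is almost surely an $M$-run for a fixed $M$. It\^o's
formula adds to \eqref{bound:eq} only a bounded term and a local
martingale. Hence $\sup_t\EE\norm{\xi(t)}^2<\infty$ as soon as
$\sup_t\EE\norm{x(t)}^2<\infty$, for every initial estimate.
\end{rem}

\subsection{Contraction on average}

Given an $M$-run and a time $t_0$, let $\xi_0,\Lambda_0,V_0$ be the values
of $\xi,\Lambda,V$ at $t_0$, and define
\[
\psi(z)=\frac1{V_0}\Bigl(2\xi_0^T\Lambda_0\rho_f(z,\xi_0)+M\norm{\rho_h(z,\xi_0)}^2\Bigr).
\]
This bounds the contraction rate that is lost when the estimate is located
at $z$. If $\xi_0=0$ the error remains zero, and we set $\psi=0$.

\begin{lem}\label{window:lem}
Let $h$ be tame. There is $c_0\geq1$, depending only on $n,L,\chi,M$, such
that every $M$-run satisfies $\norm{\dot\xi}\leq c_0\norm\xi$ and, for
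every $t_0$:
\begin{enumerate}
\item[(a)] $|\psi|\leq c_0$, and $\psi$ is $c_0\kappa$-Lipschitz;
\item[(b)] $\EE\psi(Z)\leq c_0\norm{\xi_0}/s$ for every Gaussian vector $Z$
with covariance at least $s^2I$, whatever its mean;
\item[(c)] for $0<\tau\leq1$,
\[
V(t_0+\tau)\leq V_0\Bigl(1-4\gamma\tau+c_0\tau^2+\int_{t_0}^{t_0+\tau}\psi(\hat x(t))\,dt\Bigr).
\]
\end{enumerate}
\end{lem}

\paragraph{Proof} Since $\norm K\leq M^2L$, we have
$\norm{\dot\xi}\leq(L+M^2L^2)\norm\xi$. Statement (a) follows from the
bounds on $\rho_f,\rho_h$ and from $V_0\geq\norm{\xi_0}^2/M$.

For (b), let $\Gamma\geq s^2I$ be the covariance of $Z$ and $\pi$ its
density. For $d\in\RR^n$,
\[
\int|\pi(z+d)-\pi(z)|\,dz\leq\int|d^T\nabla\pi(z)|\,dz\leq(d^T\Gamma^{-1}d)^{1/2}\leq\norm d/s .
\]
Hence $\norm{\EE A(Z-d)-\EE A(Z)}\leq L\norm d/s$, and
$\norm{\EE\rho_f(Z,\xi_0)}\leq L\norm{\xi_0}^2/s$. Next, given the other
coordinates, $Z_i$ is Gaussian with variance $1/(\Gamma^{-1})_{ii}\geq s^2$,
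so its conditional density is at most $1/s$. Lemma \ref{tame:lem}(ii) gives
$\EE\norm{\partial_iC(Z+a)}\leq\chi/s$ for every $a$. Therefore
$\EE\norm{C(Z-d)-C(Z)}\leq\sqrt n\chi\norm d/s$, and
\[
\EE\norm{\rho_h(Z,\xi_0)}^2\leq2L\norm{\xi_0}\,\EE\norm{\rho_h(Z,\xi_0)}\leq2L\sqrt n\chi\norm{\xi_0}^3/s .
\]
This proves (b).

For (c), \eqref{info:eq} bounds $\dot\Lambda$. On $[t_0,t_0+\tau]$ we thus
have $\norm{\Lambda-\Lambda_0}\leq c\tau$ and
$\norm{\xi-\xi_0}\leq c\tau\norm{\xi_0}$, with $c=c(L,M)$. As
$\rho_f,\rho_h$ are $2L$-Lipschitz in $\xi$, replacing $(\xi,\Lambda)$ by
$(\xi_0,\Lambda_0)$ in the right side of \eqref{basic:eq}, while keeping
$\hat x(t)$, changes it by at most $c\tau V_0$. Integrating gives (c).

\vspace{.3cm}

To realize the Gaussian average as a time average, we need to move the
plant.

\paragraph*{Assumption 3} For all $a,b\in\RR^n$ and $\varepsilon>0$, some
bounded input steers \eqref{plant:eq} from $a$ to within $\varepsilon$ of
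$b$ in a time at most $\varepsilon$. No uniform bound on these inputs is
required.

\vspace{.3cm}

This holds when $f(z)=A_0z+B\varphi(z)+g(z)$ with $(A_0,B)$ controllable,
$\varphi$ Lipschitz and $g$ bounded. Indeed, take a control steering the
linear part from $a$ to $b$ in time $\delta$, and subtract $\varphi(x)$
from it. The term $g$ moves the endpoint by $O(\delta)$. In particular,
Assumption 3 holds for every $f$ if $B$ has rank $n$.

The next lemma provides one open-loop maneuver that works for all $M$-runs
starting in a given ball.

\begin{lem}\label{maneuver:lem}
Let $h$ be tame and let Assumption 3 hold. For all $M$ and $r>0$ there are
an integer $T\geq1$, a number $\eta>0$ and a bounded input on $[0,T]$, with
primitive $U^*$, having the following property. If an $M$-run satisfies
$\norm{x(t_0)}+\norm{\xi(t_0)}\leq r$, and if
\begin{equation}\label{tube:eq}
\max_{0\leq t\leq T}\norm{U(t_0+t)-U(t_0)-U^*(t)}\leq\eta,
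\end{equation}
then $V(t_0+T)\leq v_*$.
\end{lem}

\paragraph{Proof} We may take $t_0=0$. Choose $T$ with
$e^{-2\gamma T}Mr^2\leq v_*$. On $[0,T]$ we have
$\norm\xi\leq r_1:=re^{c_0T}$, whatever the input. Let
$s=3c_0r_1/\gamma$ and let $Z$ be centered Gaussian with covariance $s^2I$.
Empirical measures are dense for the bounded Lipschitz distance, so there
are points $a_1,\dots,a_N$ such that
$|\frac1N\sum_i\phi(a_i)-\EE\phi(Z)|\leq\gamma/3$ for every
$c_0\kappa$-Lipschitz function $\phi$ with $|\phi|\leq c_0$. By Lemma
\ref{window:lem}(a),(b), the function $\psi$ attached to any time in
$[0,T]$ satisfies
\begin{equation}\label{average:eq}
\frac1N\sum_{i=1}^N\psi(a+a_i)\leq\frac{2\gamma}3\qquad\text{for all }a\in\RR^n .
\end{equation}

Set $\varepsilon=\gamma/(6c_0(1+\kappa))<1$ and choose $\eta$ with
$\norm B\eta\leq\varepsilon/4$. Consider for the moment any $U^*$
satisfying \eqref{tube:eq}, and let $x^*$ be the solution of
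\eqref{plant:eq} driven by $U^*$ from $x^*(0)=0$. The function
$d=x-x^*-B(U-U^*)$ satisfies $\norm{\dot d}\leq L(\norm d+1)$, and hence
$\norm{\dot d}\leq L(r+1)e^{LT}$. Consequently
\[
\hat x-x^*=\xi+d+B(U-U^*)
\]
varies by at most $c_1\tau+\varepsilon/2$ on any interval of length $\tau$.
Here $c_1=c_0r_1+L(r+1)e^{LT}$ does not depend on $U^*$.

We now construct $U^*$. Let $\tau$ be the inverse of an integer, so small
that $c_1\tau\leq\varepsilon/2$, that $c_0\tau\leq\gamma$, and that an
unforced solution starting within $\varepsilon/2$ of some $a_i$ stays
within $\varepsilon$ of it for a time $\tau$. Divide $[0,T]$ into windows
of length $\tau$, and each window into $N$ equal slots. At the start of
the $i$-th slot, use Assumption 3 to bring $x^*$ within $\varepsilon/2$ of
$a_i$ in a time at most $\varepsilon\tau/N$. Apply no input for the rest
of the slot.

Fix a window. Let $\psi$ be attached to its initial time, and let $a$ be
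the value of $\hat x-x^*$ at that time. Except during a fraction at most
$\varepsilon$ of the $i$-th slot, $\norm{\hat x-a-a_i}\leq2\varepsilon$.
The mean of $\psi(\hat x)$ over that slot is therefore at most
\[
\psi(a+a_i)+2c_0\kappa\varepsilon+2c_0\varepsilon=\psi(a+a_i)+\gamma/3 .
\]
By \eqref{average:eq}, its integral over the window is at most
$\gamma\tau$. Lemma \ref{window:lem}(c) shows that each window multiplies
$V$ by at most $1-2\gamma\tau$. Thus
$V(T)\leq e^{-2\gamma T}Mr^2\leq v_*$.

\subsection{Main result}

Let $U$ be a continuous random process adapted to a filtration $(\FF_t)$.
We call the input \emph{exciting} if, for every integer $T$, every
continuous $U^*$ on $[0,T]$ with $U^*(0)=0$ and every $\eta>0$, there is
$\delta>0$ such that
\[
\PP\bigl(\text{\eqref{tube:eq} holds with }t_0=j\bigm|\FF_j\bigr)\geq\delta\quad\text{almost surely, for all integers }j\geq0 .
\]
White noise of any intensity $\sigma>0$, that is $U=\sigma W$ with $W$ a
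standard Brownian motion, is exciting because Wiener measure has full
support. Ordinary inputs can be exciting too. For example, draw $u$
independently on each unit interval from a fixed law that charges every
step function with rational heights and breakpoints.

Let $X_j=\max_{j-1\leq t\leq j}\norm{x(t)}$. We say that $x$ has
\emph{finite power} if
$\liminf_{N\to\infty}\frac1N\sum_{j=1}^NX_j^2<\infty$.

\begin{thm}\label{main:thm}
Let Assumptions 2 and 3 hold, let the input be exciting, and fix $x(0)$.
Almost surely, if $x$ has finite power, then the following holds for all
choices of $Q$, $R$, $P(0)$ and $\hat x(0)$ simultaneously.
\begin{enumerate}
\item[(i)] Every run satisfying Assumption 1 converges exponentially. More
precisely, for an $M$-run, $\norm{\hat x(t)-x(t)}=O(e^{-\gamma t})$ as
$t\to\infty$.
\item[(ii)] If two runs with the same $Q,R$ satisfy Assumption 1, then
$\hat x_1-\hat x_2$ and $P_1-P_2$ tend to zero exponentially.
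\end{enumerate}
\end{thm}

\paragraph{Proof} Fix integers $M$ and $\ell$, and let
$Y_j=\sum_{i=1}^je^{-2\gamma(j-i)}X_i^2$. This variable is
$\FF_j$-measurable and does not involve the filter. We have
$\norm{x(j)}^2\leq Y_j$, and Theorem \ref{bound:thm} gives, for every
$M$-run,
\[
V(j)\leq e^{-2\gamma j}V(0)+c(1+Y_j).
\]
So there is a deterministic $r=r(M,\ell)$ such that each $M$-run satisfies
$\norm{x(j)}+\norm{\xi(j)}\leq r$ at all sufficiently large $j$ with
$Y_j\leq\ell$. Let $T,\eta,U^*$ be given by Lemma \ref{maneuver:lem} for
this $r$. Let $E_j$ be the event that $Y_j\leq\ell$ and that
\eqref{tube:eq} holds with $t_0=j$. Then
\[
E_j\in\FF_{j+T},\qquad\PP(E_j\mid\FF_j)\geq\delta\,\mathbf 1_{\{Y_j\leq\ell\}} .
\]
Apply L\'evy's conditional Borel-Cantelli lemma along each residue class
modulo $T$. It shows that, almost surely, if $Y_j\leq\ell$ infinitely often
then $E_j$ occurs infinitely often. We discard the exceptional null sets
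for the countably many pairs $(M,\ell)$.

Suppose now that $x$ has finite power, and take any $M$-run. Since
$\sum_{j\leq N}Y_j\leq(1-e^{-2\gamma})^{-1}\sum_{j\leq N}X_j^2$, there is
$\ell$ such that $Y_j\leq\ell$ infinitely often. Hence $E_j$ occurs for
arbitrarily large $j$. For such a $j$, large enough, Lemma
\ref{maneuver:lem} gives $V(j+T)\leq v_*$. Lemma \ref{local:lem} then
proves (i).

For (ii), write $A_i=A(\hat x_i)$, $H_i=C(\hat x_i)^TR^{-1}C(\hat x_i)$,
$F_i=A_i-P_iH_i$ and $D=P_1-P_2$. Subtracting the Riccati equations gives
\[
\dot D=F_1D+DF_2^T+(A_1-A_2)P_2+P_1(A_1-A_2)^T-P_1(H_1-H_2)P_2 .
\]
By (i), the last three terms decay exponentially. Along
$\dot\zeta=F_i\zeta$, equation \eqref{info:eq} gives
$\dotex(\zeta^T\Lambda_i\zeta)\leq-4\gamma\,\zeta^T\Lambda_i\zeta$, with
$M$ chosen for both runs. The transition matrices of $F_1$ and $F_2$ thus
decay uniformly exponentially, and variation of constants concludes.

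\begin{rem}\label{nontame:rem}
The tameness of $f$ was used only through Theorem \ref{bound:thm}. Suppose
only $h$ is tame, and fix $Q,R,P(0),\hat x(0)$. The same argument, with the
events $\{\norm{x(j)}+\norm{\xi(j)}\leq\ell\}$ in place of
$\{Y_j\leq\ell\}$, gives an alternative. Almost surely, if Assumption 1
holds, then either the filter converges exponentially or
$\norm{x(j)}+\norm{\xi(j)}\to\infty$.
\end{rem}

\subsection{The case of a detectable and dissipative system}

The two boundedness conditions in Theorem \ref{main:thm} can be verified
in advance. We call the system \emph{uniformly detectable} if there are a
positive definite $S$ and $\mu\geq0$ such that
\begin{equation}\label{detect:eq}
SA(z)+A(z)^TS\leq\mu\,C(z)^TC(z)-I\qquad\text{for all }z.
\end{equation}
This is a condition of the type used in \cite{baras}, in an arbitrary
constant metric. It holds if $C^TC$ is uniformly positive definite, or if
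$f$ is contracting in a constant metric. It also holds for Lipschitz
systems in observability normal form, with $S$ a multiple of the high gain
matrix of \cite{gho}. We call the system \emph{dissipative} if
$z^TS_0f(z)\leq b-\norm z^2$ for all $z$, for some positive definite $S_0$
and some $b$.

\begin{cor}\label{apriori:cor}
Let the system be uniformly detectable and dissipative, and let
Assumptions 2 and 3 hold.
\begin{enumerate}
\item[(i)] Let the input be white noise of any positive intensity, or more
generally an exciting input with $\sup_j\EE\Delta_j^2<\infty$, where
$\Delta_j=\max_{0\leq t\leq1}\norm{U(j+t)-U(j)}$. For each $x(0)$, almost
surely, the EKF converges exponentially for all $Q,R,P(0)$ and $\hat x(0)$.
\item[(ii)] For each $Q,R,P(0)$ there is a bounded periodic input under
which the EKF converges exponentially for all $x(0)$ and $\hat x(0)$.
\end{enumerate}
\end{cor}

\paragraph{Proof} For any $n\times p$ matrix $J$ we have
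$-PC^TR^{-1}CP\leq JRJ^T-JCP-PC^TJ^T$. With $J=\frac\mu2S^{-1}C^T$,
\eqref{ekf2:eq} and \eqref{detect:eq} give
\[
\dotex\tr(SP)\leq-\tr P+\tr\bigl(S(Q+JRJ^T)\bigr).
\]
Every run is therefore an $M$-run, with $M$ determined by the system and by
$Q,R,P(0)$. In particular $M$ does not depend on the input.

(i) On $[j,j+1]$ put $\zeta=x-B(U-U(j))$. Dissipativity and the Lipschitz
bound give $\dotex(\zeta^TS_0\zeta)\leq-\norm\zeta^2+c(1+\Delta_j^2)$.
Hence, in the norm defined by $S_0$ and for some $\theta<1$,
\[
\norm{x(j+1)}_{S_0}\leq\theta\norm{x(j)}_{S_0}+c(1+\Delta_j),\qquad
X_{j+1}\leq c(1+\norm{x(j)}+\Delta_j).
\]
Thus $\sup_j\EE X_j^2<\infty$. By Fatou's lemma $x$ has finite power almost
surely, and Theorem \ref{main:thm} applies.

(ii) Let $\Phi=\norm x+\norm\xi$. While $u=0$, dissipativity and Theorem
\ref{bound:thm} give $\Phi(t_0+t)\leq c'(1+e^{-\lambda t}\Phi(t_0))$, for
some $c',\lambda>0$ depending only on the system and $M$. Take the maneuver
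of Lemma \ref{maneuver:lem} for $r=2c'+2$. By Gronwall's lemma it changes
any value $\Phi$ into at most $c''(1+\Phi)$, for some $c''$. Follow it by a
rest of length $T'$ with $c'c''e^{-\lambda T'}\leq1/2$, and repeat
periodically. One period changes $\Phi$ into at most $c'+(1+\Phi)/2$. After
$j$ periods, $\Phi\leq2c'+1+2^{-j}\Phi(0)$. Some maneuver therefore starts
with $\Phi\leq r$, and Lemmas \ref{maneuver:lem} and \ref{local:lem} apply.

\vspace{.3cm}

As an illustration, consider a mechanical system with measured position,
\[
\ddot q=-q-\dot q+\varphi(q,\dot q)+u,\qquad y_m=q,
\]
where $\varphi$ is a tanh network with arbitrary weights. All the
hypotheses of Corollary \ref{apriori:cor} hold. For $\varphi=2\tanh q$ and
$u=0$, the plant has two exponentially stable equilibria. Place the state
at one of them. For $R^{-1}=0$ the filter has an exponentially stable
stationary point with $\hat x$ at the other, and this point persists for
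small $R^{-1}$. The EKF then fails from an open set of initial conditions.
Under white noise of any intensity, the same filter converges almost
surely from all of them.

\section{A sufficient condition on the input intensity}\label{intensity:sec}

We now show that a strong enough input makes the error contract without
any waiting time. In this section $f$ need not be tame and the plant may
be unstable.

\paragraph*{Assumption 4} The map $h$ is tame (for instance linear), and
$f(z)=A_0z+B\varphi(z)$ with $\varphi$ Lipschitz and $(A_0,B)$
controllable. We denote by $k$ the smallest integer such that
$[B,A_0B,\dots,A_0^{k-1}B]$ has rank $n$.

\vspace{.3cm}

Let $W$ be a standard $(\FF_t)$-Brownian motion. On $[j,j+1]$ we take
$dU=\sigma_j\,dW$, where $\sigma_j>0$ is $\FF_j$-measurable. The tuning and
the initial conditions are deterministic.

\begin{thm}\label{intensity:thm}
Let Assumption 4 hold, and suppose that the run is almost surely an $M$-run
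for a fixed $M$, as is the case under \eqref{detect:eq}. Define
\[
\Sigma(r)=c_2\,r\quad\text{if }k=1,\qquad
\Sigma(r)=c_2\,r(1+\kappa r)^{k-1/2}\quad\text{if }k\geq2 .
\]
One can choose $c_2$, depending only on $L,\chi,M,A_0,B$ and the Lipschitz
constant of $\varphi$, so that
\[
\EE\bigl[V(j+1)\mid\FF_j\bigr]\leq e^{-2\gamma}V(j)\qquad\text{on the event }\{\sigma_j\geq\Sigma(\norm{\xi(j)})\}.
\]
\end{thm}

We shall use two known results. First, the Gramian
$\Gamma_t=\int_0^te^{A_0s}BB^Te^{A_0^Ts}ds$ satisfies
$\Gamma_t\geq c^{-1}t^{2k-1}I$ for $0<t\leq1$ \cite{seidman}. Second, if
$b$ is progressively measurable, the relative entropy of the law of
$W+\int_0^\cdot b$ on $[0,\tau]$ with respect to Wiener measure is at most
$\frac12\EE\int_0^\tau\norm b^2$ \cite{lehec}.

\paragraph{Proof} In this proof $c$ depends only on the quantities listed
in the statement. Put $\kappa'=0$ if $k=1$ and $\kappa'=\kappa$ otherwise.
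Condition on $\FF_j$, and write $\sigma=\sigma_j$ and
$r=e^{c_0}\norm{\xi(j)}$. Then $\norm\xi\leq r$ on $[j,j+1]$, and
$\sigma\geq r$ if $c_2\geq e^{c_0}$. Divide $[j,j+1]$ into windows of length
\[
\tau=1/\lceil N_0(1+\kappa'r)\rceil,
\]
where $N_0\geq c_0/\gamma$ will be chosen below. Fix a window, condition on
the past up to its initial time, and shift that time to $0$, with $W(0)=0$.
The function $\psi$ is now deterministic.

If $k\geq2$, let $\bar x$ be the unforced solution starting from $x(0)$,
and set
\[
D=x-\bar x,\qquad z=x+\xi_0,\qquad b=\sigma^{-1}\bigl(\varphi(x)-\varphi(\bar x)\bigr).
\]
If $k=1$, then $B$ has a right inverse $B^+$. Let $\bar x$ be the unforced
solution starting from $\hat x(0)$, and set
\[
D=\hat x-\bar x,\qquad z=\hat x,\qquad b=\sigma^{-1}\bigl(\varphi(\hat x)-\varphi(\bar x)-B^+K\nu\bigr).
\]
In both cases $z-D$ is deterministic,
$|\psi(\hat x)-\psi(z)|\leq c_0^2\kappa'r\tau$ on the window, and
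\[
dD=A_0D\,dt+\sigma B\,d\tilde W,\qquad D(0)=0,\qquad\tilde W=W+\int_0^\cdot b .
\]
Gronwall's lemma gives $\norm D\leq c(r+\sigma\max_{[0,\tau]}\norm W)$, so
$\EE\norm{b(t)}^2\leq c$. By the entropy bound and Pinsker's inequality, the
law of $\tilde W$ on $[0,\tau]$ is within $c\sqrt\tau$ of Wiener measure in
total variation. Since $z(t)$ is a fixed affine function of the path
$\tilde W$, its law is within $c\sqrt\tau$ of a Gaussian law with
covariance $\sigma^2\Gamma_t$.

Let $\theta=\gamma/(2c_0)$. For $\theta\tau\leq t\leq\tau$, Lemma
\ref{window:lem}(a),(b) now yields
\[
\EE\psi(\hat x(t))\leq c\sqrt\tau+c\kappa'r\tau+\frac{c\,r}{\sigma(\theta\tau)^{k-1/2}} .
\]
Choose $N_0$ so that the first two terms add up to at most $\gamma/4$. Then
choose $c_2$ so that $\sigma\geq\Sigma(\norm{\xi(j)})$ makes the third at
most $\gamma/4$. The interval $[0,\theta\tau]$ contributes at most
$c_0\theta\tau=\gamma\tau/2$ to the integral of $\psi(\hat x)$. Hence
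$\EE\int_0^\tau\psi(\hat x)\,dt\leq\gamma\tau$, and Lemma
\ref{window:lem}(c) gives $\EE V(\tau)\leq(1-2\gamma\tau)V_0$. Iterating
over the $1/\tau$ windows proves the theorem.

\vspace{.3cm}

The basin of attraction thus grows without bound with the intensity. For
$k=1$ its radius is at least proportional to the intensity, with a constant
that does not involve the Hessian of $f$.

\begin{cor}\label{basin:cor}
Under the hypotheses of Theorem \ref{intensity:thm}, let $r>0$ and let the
intensity be a constant $\sigma\geq\Sigma(r)$. With probability at least
$1-M^2\norm{\xi(0)}^2/r^2$, we have $\norm{\xi(j)}\leq re^{-\gamma j}$ for
all integers $j\geq0$.
\end{cor}

\paragraph{Proof} Stop the sequence $e^{2\gamma j}V(j)$ when it first
exceeds $r^2/M$. Before that time $\norm{\xi(j)}\leq re^{-\gamma j}$, so the
stopped sequence is a nonnegative supermartingale. By the maximal
inequality, it is stopped with probability at most $MV(0)/r^2$.

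\vspace{.3cm}

The intensity can also be computed from the innovation $\nu$. The
excitation then dies out together with the error.

\begin{cor}\label{probe:cor}
Let Assumption 4 and \eqref{detect:eq} hold, let $h$ be linear, and fix any
$Q,R,P(0)$. There are $\alpha,c_3>0$ such that the rule
\[
\sigma_j=\Sigma(r_j),\qquad r_j^2=e^{-\alpha j/2}+c_3\int_0^je^{-\alpha(j-s)}\norm{\nu(s)}^2ds
\]
gives, for all $x(0)$ and $\hat x(0)$, $\norm{\xi(t)}=O(e^{-\gamma t})$
almost surely and in $L^2$. Moreover $\sigma_j\to0$ exponentially, almost
surely.
\end{cor}

\paragraph{Proof} Average \eqref{detect:eq} over the segment from $x$ to
$\hat x$. As $\nu=C\xi$ and $K$ is bounded, we obtain
$\dotex(\xi^TS\xi)\leq-\frac12\norm\xi^2+c\norm\nu^2$. So, with
$\alpha=1/(2\norm S)$ and a suitable $c_3$,
\[
\norm{\xi(j)}^2\leq c_3e^{-\alpha j}\norm{\xi(0)}^2+c_3\int_0^je^{-\alpha(j-s)}\norm{\nu(s)}^2ds .
\]
Thus $r_j\geq\norm{\xi(j)}$ for all $j\geq j_0$, where $j_0$ is
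deterministic. From $j_0$ on, $e^{2\gamma j}V(j)$ is a nonnegative
supermartingale with bounded initial value. It is therefore bounded in mean
and almost surely. The bounds $\norm{\dot\xi}\leq c_0\norm\xi$ and
$\norm\nu\leq L\norm\xi$ give the remaining claims.

\section{An obstruction for constant inputs}\label{rigid:sec}

One might hope that, for a well behaved plant, the EKF converges for all
tunings without any excitation. The next theorem rules this out even when
the whole state is measured, in which case Assumption 1 always holds. It
applies in particular to contracting plants with an arbitrarily weak
nonlinearity.

\begin{thm}\label{rigid:thm}
Let $n\geq2$, $B=I$, $h(x)=x$, and let $A(z)$ be invertible for all $z$. If
$f$ is not affine, there are positive definite $Q,R$ and a constant input
for which \eqref{plant:eq}-\eqref{ekf2:eq} has a stationary solution with
$P$ positive definite and $\hat x\neq x$. Hence the EKF converges for all
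tunings, constant inputs and initial conditions if and only if $f$ is
affine.
\end{thm}

\paragraph{Proof} For affine $f$ the EKF is the Kalman filter, which
converges by \eqref{basic:eq}. Let $f$ be non-affine. We first claim that
there are $z$ and $v$ such that neither $v$ nor $\partial_v^2f(z)$ is a
multiple of $A(z)v$.

Suppose not. At a point where $A(z)$ is not a scalar matrix, the vectors
that are not eigenvectors are dense. There we get
$\partial_v^2f\wedge Av=0$ for all $v$. On an open set where $A=aI$, we have
$\partial_ja=\partial_i\partial_jf_i=0$ for $i\neq j$, so the second
derivatives of $f$ vanish. By continuity $\partial_v^2f\wedge Av=0$
everywhere. The components $g_i$ of the quadratic map
$v\mapsto A^{-1}\partial_v^2f$ thus satisfy $g_iv_j=g_jv_i$, so $v_i$ divides
$g_i$. It follows that $\partial_v^2f=2\omega(v)Av$, where $\omega$ is a
linear form depending smoothly on $z$. By polarization,
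\[
\partial_v\partial_wf=\omega(v)Aw+\omega(w)Av .
\]
Take $w$ independent of $v$, and compare the coefficients of $Aw$ in
$\partial_w(\partial_v^2f)=\partial_v(\partial_v\partial_wf)$. This gives
$2\omega(v)^2=\partial_v(\omega(v))+\omega(v)^2$. Along any line of
direction $v$, the function $\omega(v)$ therefore solves $\phi'=\phi^2$ on
the whole of $\RR$, and must vanish. So $f$ is affine, a contradiction.

Fix $z,v$ as in the claim and write $A=A(z)$. There is a vector $\lambda$
with $\lambda^TAv=0$, $\lambda^T\partial_v^2f(z)<0$ and $\lambda^Tv\neq0$.
Changing the sign of $v$ if needed, we have $\lambda^Tv>0$. Set
\[
\hat x=z,\qquad\xi=sv,\qquad x=z-\xi,\qquad u=-f(x),\qquad d=f(\hat x)-f(x).
\]
As $d=sAv-\frac{s^2}2\partial_v^2f(z)+o(s^2)$, we can fix $s>0$ with
$\lambda^Td>0$.

Since $\lambda^T\xi>0$, there is a positive definite $\Lambda$ with
$\Lambda\xi=\lambda$. Since $\xi^T\Lambda d=\lambda^Td>0$, there is a
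positive definite $H_0$ with $H_0\xi=\Lambda d$. Let $\Pi$ be the orthogonal
projector on $\xi^\perp$ and let $H=H_0+N\Pi$, so that $H\xi=\Lambda d$. We
have
\[
\xi^T(H-\Lambda A-A^T\Lambda)\xi=\lambda^Td-2\lambda^TA\xi=\lambda^Td>0 .
\]
By a Schur complement, $H-\Lambda A-A^T\Lambda$ is positive definite for
large $N$. Now take
\[
P=\Lambda^{-1},\qquad R=H^{-1},\qquad Q=P(H-\Lambda A-A^T\Lambda)P .
\]
The right sides of \eqref{plant:eq} and \eqref{ekf2:eq} vanish, and that of
\eqref{ekf1:eq} equals $d-PH\xi=0$.

\begin{rem}
Tameness cannot simply be dropped either. Let $\dot x=-x+u$,
$h(x)=(\cos x,\sin x)$, $R=I$, and let $P$ take its stationary value
$\sqrt{1+Q}-1$. Then $\dot\xi=-\xi-P\sin\xi$ whatever the input. For
$P>3\pi/2$ the interval $[3\pi/2,2\pi]$ is forward invariant, so Theorem
\ref{main:thm} fails for this $h$. Next let $f(z)=z+2\sin z$, $h(z)=z$,
$Q=R=1$ and $x=u=0$. The stationary runs with $\hat x\neq0$ are given by
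$f(\hat x)/\hat x=P=f'(\hat x)+\sqrt{1+f'(\hat x)^2}$. By the intermediate
value theorem there is one in each interval $(j\pi,(j+1)\pi)$, $j\geq1$.
They are all $7$-runs, so Theorem \ref{bound:thm} fails for this $f$. We do
not know whether Theorem \ref{main:thm} needs $f$ to be tame.
\end{rem}

\section{Links with earlier work}\label{links:sec}

\subsection{Comparison of the hypotheses}

Table \ref{comparison:table} lists the restrictions under which the EKF is
shown to converge to the true state. The closest result that allows every
tuning is Krener's \cite{krener}. He proves Assumption 1 and local
convergence for systems in observability normal form with bounded first and
second derivatives. If such a system has an additive input, is dissipative
and satisfies Assumptions 2 and 3, Corollary \ref{apriori:cor} makes his
conclusion global for almost every white noise input. The example following
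that corollary shows that this is false for some inputs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
&\textbf{Initial error}&\textbf{Nonlinearity}&\textbf{Tuning}&\textbf{Input}\\
\hline
\cite{reif,krener}, \cite[Cor.~2]{bs}&small&any size&any&any\\
\hline
\cite[Cor.~1]{bs}&any&weak, given the tuning&any&any\\
\hline
\cite{deza}&any&any size, normal form&high gain&bounded\\
\hline
Theorem \ref{main:thm}&any&any size, tame&any&exciting\\
\hline
\end{tabular}
\caption{Restrictions in convergence theorems for the EKF. Each assumes or
proves a bound on $P$. Theorem \ref{main:thm} also needs Assumption 3 and a
state of finite power.}\label{comparison:table}
\end{table}

The forgetting property proved in \cite{bs} concerns trajectories of a
virtual system, which all share one gain. Theorem \ref{main:thm}(ii)
concerns two actual filters, each with its own Riccati equation, but it
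requires exact data. With noisy data, Del Moral, Kurtzmann and Tugaut
\cite{delmoral} prove forgetting for strongly stable, fully observed
signals. Time-uniform mean square error bounds are known for small noise
and small initial error \cite{reif-stoch}. They are also known for linear
outputs when the filter drift is uniformly contracting \cite{karvonen}.
Remark \ref{noise:rem} needs neither condition. On the other hand it needs a
tame model and a state with bounded second moment, and unlike
\cite{karvonen} it gives no explicit constant.

Our results have clear limits. The model must be globally Lipschitz, which
excludes polynomial nonlinearities. It must also remain valid along
excursions that are large compared with the estimation error. Theorem
\ref{intensity:thm} quantifies how strong an input is sufficient, whereas
for weak inputs Theorem \ref{main:thm} is only qualitative.

\subsection{Origin of the ideas}

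The metric, the role of the Jacobian mismatch along the estimated
trajectory, and the differential form of \eqref{basic:eq} come from
\cite{bs}. The smoothing of a nonlinearity by a dither signal is classical
\cite{zames}. Weiss and Moore \cite{weiss} used it to modify the
nonlinearities inside an EKF. Here the filter is unchanged, and the
averaging acts on the plant and the estimate at once. The mechanism of
Theorem \ref{intensity:thm} is that of regularization by noise \cite{davie}.
The combination of recurrence, controllability and local stability in
Theorem \ref{main:thm} follows a pattern familiar from synchronization by
noise \cite{flandoli}. Lemma \ref{tame:lem}(i) is the counterpart at infinity
of the semismoothness of tame maps \cite{bolte}. The proof of Theorem
\ref{rigid:thm} combines a classical computation on maps that preserve
straight lines with an inverse optimality argument in the spirit of
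\cite{kalman-inverse}.

\subsection{Inflated filters}

Reif, Sonnemann and Unbehauen \cite{reif} add a term $2\beta P$, with
$\beta\geq0$, to the Riccati equation, and Bonnabel and Slotine \cite{bs} add
a constant positive definite matrix. Both changes amount to replacing $Q$ by
a larger matrix, which is bounded under Assumption 1. The proofs of Theorems
\ref{bound:thm} and \ref{main:thm}(i) use $Q$ and $R$ only through the bounds
on their eigenvalues. These two results therefore hold for both inflated
filters. For the same reason they hold for any rule that adapts $Q(t)$ and
$R(t)$ to the data, provided the eigenvalues stay in a compact subset of
$(0,\infty)$.

\end{document}
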